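# Kleinberg's Consistency and Binary Trees Force Single Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg proved that no flat clustering method is scale invariant, rich and consistent. The hierarchical versions of these axioms were recently shown to have uncountably many solutions. Yet among the six classical linkage rules, only single linkage is a solution, which leaves open whether any other method that builds a full binary tree can be one. In this paper, we settle this question. On six or more items, every permutation invariant and consistent method whose output is binary on a dense set of inputs coincides with single linkage on all inputs without ties. The theorem (i) assumes nothing about how the tree is computed, (ii) needs neither richness nor scale invariance, and (iii) remains true when the inputs must satisfy the strict triangle inequality. We also determine exactly how many items are needed. Six is optimal, and five is optimal when richness and scale invariance are added. On four items, a continuum of other methods satisfies all the axioms.

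## 1 Introduction

A hierarchical clustering method organizes a set of items into a tree of nested groups, using only their pairwise dissimilarities. The standard methods merge two groups at a time, split one group in two, or minimize a cost over trees. Unless a tie occurs, they all return a binary tree. They often return different trees, and axioms offer a way to choose among them.

The best-known axioms are those of Kleinberg [Kle02]. *Scale invariance* asks that the unit of measurement be irrelevant, and *richness* that every partition be a possible output. *Consistency* asks that clusters survive when they are made tighter and moved further apart. No method that outputs a partition satisfies all three. Kuroda, Dreveton, Grossglauser and Thiran [KDGT26] translated the axioms to hierarchies, added permutation invariance, and constructed uncountably many methods satisfying all four. They call these methods *admissible*. They also showed that single linkage is admissible, while complete, average, Ward, centroid and median linkage are not.

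However, their other constructions report a cluster only when it passes a separation or stability test, and otherwise leave the tree unresolved. This leaves a basic question open. *Can any method other than single linkage be admissible and still resolve the tree, as the standard algorithms do?* Such a method might offer Kleinberg's guarantees without the chaining effect of single linkage. Testing candidates one at a time cannot rule it out.

We prove that no such method exists on five or more items. From six items on, permutation invariance and consistency alone force single linkage, provided that the output is binary on a dense set of inputs. Earlier characterizations of single linkage constrain numerical merge heights [JS68, CM10], or assume that the output is determined by the minimum spanning tree [ZB09]. Ours makes no such assumption, and it concerns a single fixed number of items.

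The proof has three steps. First, we show that no cluster can include an item while excluding another one that is nearer to the rest of the cluster. Next, we extend this rule from items to subsets, assuming that all pairs of mutual nearest neighbors are clusters. This identifies the entire tree. Finally, we show that these pairs must be clusters. Only this last step needs six items.

**Notations.** The set $X$ has $n$ items, and $\bar C=X\setminus C$. A *pair* is a set of two items, and a pair *at* $x$ is one that contains $x$. A *dissimilarity* $d$ gives a positive value to each pair. It is *tie-free* if these values are distinct. For disjoint sets, $d(A,B)=\min_{a\in A,b\in B}d(a,b)$, with $\min\emptyset=\infty$. Two sets *cross* if they intersect and neither contains the other.

**Paper Organization.** Section 2 presents the axioms and the basic tools. Section 3 states the results and proves the characterization. Section 4 compares it with earlier work. The appendices contain the auxiliary proofs, the metric case, and the cases of four and five items.

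## 2 Preliminaries and Notations

### 2.1 Hierarchies and Single Linkage

**Definition 1 (Hierarchy).** A *hierarchy* on $X$ is a family of nonempty subsets, called *clusters*, that contains $X$ and all singletons, and in which no two members cross. It is *binary* if every non-singleton cluster has exactly two children, that is, two maximal proper subclusters.

We will prove that a set is a cluster by showing that nothing crosses it. Dreveton et al. [DGKT25, Appendix A] use this technique for linkage algorithms, through the following fact.

**Lemma 1.** *A binary hierarchy contains every nonempty set that none of its clusters crosses.*

*Proof.* Let $D$ be the smallest cluster containing the set $S$, and suppose $D\ne S$. Both children of $D$ meet $S$, neither contains $S$, and one of them is not contained in $S$. That child crosses $S$. ∎

**Definition 2 (Single Linkage).** The hierarchy $\mathrm{SL}(d)$ consists of the nonempty sets $C$ such that
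$$d(A,C\setminus A)<d(C,\bar C)\qquad\text{for all }\emptyset\ne A\subsetneq C.$$

Equivalently, its clusters are the connected components of the graphs $\{\{x,y\}:d(x,y)\le t\}$ for $t\ge0$. It is binary when $d$ is tie-free.

A set $A$ is *isolated* if every pair inside $A$ has value less than $d(A,\bar A)$. An isolated pair consists of two mutual nearest neighbors, and we call it a *mutual pair*.

### 2.2 The Axioms

We consider two kinds of domain. For a nonempty open interval $I\subseteq(0,\infty)$, let $\mathcal D_I$ be the set of dissimilarities with values in $I$. The domain used in [Kle02, KDGT26] is $\mathcal D=\mathcal D_{(0,\infty)}$. Let $\mathcal M$ be the set of dissimilarities with $d(x,y)<d(x,z)+d(z,y)$ for all distinct $x,y,z$. All these domains are open and closed under pointwise maximum. A *method* $T$ maps each $d$ in its domain to a hierarchy $T(d)$.

**Definition 3 (Strengthening).** Let $\mathcal P$ be a partition of $X$. We say that $d'$ is a *$\mathcal P$-strengthening* of $d$ if $d'\le d$ on the pairs inside a block of $\mathcal P$, and $d'\ge d$ on all other pairs. A *$C$-strengthening* is a strengthening for the partition into $C$ and singletons.

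**Definition 4 (Axioms).** We study the following properties of a method $T$.

- **(P) Permutation invariance.** Relabeling the items of $d$ relabels $T(d)$ in the same way.
- **(C) Consistency.** If a partition $\mathcal P$ is contained in $T(d)$, then it is contained in $T(d')$ for every $\mathcal P$-strengthening $d'$ of $d$ in the domain.
- **(B) Binary output.** The inputs $d$ for which $T(d)$ is binary are dense in the domain.

A method on $\mathcal D$ is *scale invariant* if $T(\beta d)=T(d)$ for all $\beta>0$. It is *rich* if every partition is contained in some $T(d)$. It is *admissible* if it has these two properties and satisfies (P) and (C).

Apart from (B), these are the definitions of [KDGT26]. Binary output cannot be required everywhere, because (P) rules it out on a constant dissimilarity when $n\ge3$. Single linkage satisfies all the properties above, as can be read from Definition 2.

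**Example 1.** On four items, let $d_{12}=1$, $d_{14}=2$, $d_{34}=3$, $d_{13}=4$, $d_{23}=5$ and $d_{24}=6$. Complete linkage forms $\{1,2\}$ and $\{3,4\}$. Raising $d_{12}$ to $7$ is a $\{3,4\}$-strengthening, after which it forms $\{1,4\}$. Hence it violates (C).

We say that $T$ is *single linkage up to ties* if $\mathrm{SL}(d)\subseteq T(d)$ for every $d$ in its domain. By Lemma 1, this implies $T(d)=\mathrm{SL}(d)$ for every tie-free $d$.

### 2.3 Generic Inputs and Restrictions

In this subsection, $T$ satisfies (P), (C) and (B) on either kind of domain. The first lemma lets us change a few entries of an input without losing binarity. It is proved in Appendix A.1.

**Lemma 2 (Generic inputs).** *There is a dense set $G\subseteq(0,\infty)$ such that $T(d)$ is binary for every tie-free input $d$ with values in $G$. Call these inputs generic. If $T=\mathrm{SL}$ on generic inputs, then $T$ is single linkage up to ties.*

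Whenever we raise or lower entries, or prescribe their order, we take the new values to be distinct unused elements of $G$, unless a formula is given. Generic inputs thus remain generic. On $\mathcal D_I$, all values are chosen in $I$. Because $I$ is open, there is always room above and below the values already in use.

**Lemma 3 (Domination).** *Let $C\in T(d)$ with $|C|\ge2$, let $v\in C$, and let $z\notin C$. Then $d(v,u)<d(z,u)$ for some $u\in C\setminus\{v\}$. In particular, every cluster of size two is a mutual pair.*

*Proof.* Suppose not. Let $d'$ be the pointwise maximum of $d$ and its image under the exchange of $v$ and $z$. Then $d'=d$ inside $C$, so $C\in T(d')$ by (C). As $d'$ is invariant under the exchange, (P) gives $(C\setminus\{v\})\cup\{z\}\in T(d')$. These two clusters cross. ∎

Although $T$ is given only on $n$ items, it induces methods on fewer items. Let $N\subseteq X$ with $|N|\ge2$, and let $d$ belong to the corresponding domain on $N$. Define $T_N(d)$ to consist of $N$ and of all $C\subseteq N$ that belong to $T(\tilde d)$ for some extension $\tilde d$ of $d$. The next lemma is proved in Appendix A.2.

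**Lemma 4 (Restriction).** *The map $T_N$ is a method satisfying (P), (C) and (B).*

By (P), this method depends only on $m=|N|$, and we write it $T_m$. By construction, a cluster of $T_m(d)$ remains a cluster when $d$ is restricted to any set containing it. This has a useful consequence.

**Lemma 5 (Only the top can differ).** *Suppose that $T_{m-1}$ is single linkage up to ties, and let $d$ be a generic input of $T_m$.*

1. *Every cluster of $T_m(d)$ with at most $m-2$ items belongs to $\mathrm{SL}(d)$.*
2. *If $T_m(d)\ne\mathrm{SL}(d)$, then $T_m(d)$ contains the complement of an item $z$ such that $\{z\}$ is a grandchild of the root in $\mathrm{SL}(d)$.*

*Proof.* For point 1, restrict $d$ to $m-1$ items that include the cluster and the outside item nearest to it, and apply Definition 2.

For point 2, both hierarchies are binary, so some $D\in T_m(d)$ is not in $\mathrm{SL}(d)$. By point 1, $D$ omits a single item $z$, and the two children of $D$ belong to $\mathrm{SL}(d)$. Together with $\{z\}$, they partition the items into three clusters of $\mathrm{SL}(d)$. Such a partition consists of one child and two grandchildren of the root. Because $D\notin\mathrm{SL}(d)$, the child is not $\{z\}$. ∎

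## 3 Uniqueness of Single Linkage

### 3.1 Main Results

**Theorem 1 (Characterization of Single Linkage).** *Let $n\ge6$, and let $T$ be a method on $\mathcal D$, on some $\mathcal D_I$, or on $\mathcal M$. If $T$ satisfies (P), (C) and (B), then it is single linkage up to ties.*

**Theorem 2 (Exact Number of Items).** *On the domain $\mathcal D$, the following hold.*

1. *For $n=5$, every admissible method satisfying (B) is single linkage up to ties.*
2. *For $n=4$, there is a continuum of admissible methods satisfying (B) that differ from one another, and from single linkage, on open sets of inputs.*
3. *For $n=5$, some scale invariant method satisfies (P), (C) and (B) but is not single linkage up to ties.*

We prove Theorem 1 for $\mathcal D_I$, which includes $\mathcal D$, in Sections 3.2–3.4. There, $T$ satisfies (P), (C) and (B) on $\mathcal D_I$, and $n$ is arbitrary unless specified. Appendix B deduces the metric case, and Appendix C proves Theorem 2.

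### 3.2 The Nearest-Item Rule

**Lemma 6 (Nearest-item rule).** *Let $B\cup\{a\}\in T(d)$, where $B\ne\emptyset$ and $a\notin B$. Then $d(a,B)\le d(z,B)$ for every $z\notin B\cup\{a\}$.*

Note that $B$ itself need not be a cluster.

*Proof.* Suppose that $c=d(x,z)<h=d(a,B)$ for some $x\in B$. By Lemma 4, we may assume that $X=B\cup\{a,z\}$. Build a generic $d'$ whose pairs come in the following increasing order:

1. the pair $\{x,z\}$;
2. the pairs $\{x,y\}$ with $y\in B\setminus\{x\}$;
3. the remaining pairs inside $B$;
4. the pairs between $a$ and $B$;
5. the pairs $\{y,z\}$ with $y\in B\setminus\{x\}$;
6. the pair $\{a,z\}$.

Take the values of groups 1–4 in $(c,h)$, and those of groups 5–6 above all values of $d$.

The only mutual pair of $d'$ is $\{x,z\}$. In a binary hierarchy, every non-singleton cluster contains a cluster of size two. By Lemma 3, every non-singleton cluster of $T(d')$ therefore contains $x$ and $z$.

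Moreover, each $y\in B\setminus\{x\}$ satisfies $d'(y,u)<d'(a,u)$ for all $u\notin\{a,y\}$. By Lemma 3 again, a non-singleton cluster containing $a$ contains every such $y$, so it equals $X$. Lemma 1 now gives $B\cup\{z\}\in T(d')$.

Let $d''$ equal $\min(d,d')$ inside $B$, equal $d$ between $a$ and $B$, and equal $d'$ on the pairs at $z$. It is a $(B\cup\{a\})$-strengthening of $d$ and a $(B\cup\{z\})$-strengthening of $d'$. Hence $T(d'')$ contains two crossing sets, a contradiction. ∎

**Corollary 1 (The smallest pairs form clusters).** *Let $d$ be generic. Suppose that $C$ is connected by pairs inside $C$ that are smaller than every pair not inside $C$. Then $C\in T(d)$.*

*Proof.* Suppose that a cluster $D$ crosses $C$, and pick $a\in D\setminus C$. One of the connecting pairs joins some $x\in C\cap D$ to some $z\in C\setminus D$. It is smaller than every pair at $a$, which contradicts Lemma 6 with $B=D\setminus\{a\}$. We conclude by Lemma 1. ∎

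In particular, the smallest pair is a cluster, and so is the union of the two smallest pairs when they intersect.

### 3.3 From Mutual Pairs to the Whole Tree

Let $H(s)$ be the following statement: *for every input $d$, every isolated set of size $s$ belongs to $T(d)$.* This statement lets us replace the item $a$ of Lemma 6 by a set of size $s$.

**Lemma 7 (Nearest-set rule).** *Assume $H(s)$. Let $d$ be generic, and let $D\in T(d)$ be the disjoint union of nonempty sets $A$ and $B$ with $|A|=s$. Then $d(A,B)\le d(z,B)$ for every $z\notin D$.*

*Proof.* Suppose that $c=d(z,B)<h=d(A,B)$. Raise all pairs between $A$ and $\bar D$ above $h$, obtaining $d_1$ with $D\in T(d_1)$. Obtain $d_2$ from $d_1$ by resetting all pairs inside $A$ to values in $(c,h)$. Then $A$ is isolated for $d_2$, so $A\in T(d_2)$.

We claim that $D\in T(d_2)$. Otherwise, some $E\in T(d_2)$ crosses $D$. Then $E\not\subseteq A$, so $E$ either contains $A$ or is disjoint from it. The input $d_3=\min(d_1,d_2)$ arises from each of $d_1$ and $d_2$ by lowering only pairs inside $A$. Thus $D\in T(d_3)$. Also $E\in T(d_3)$: apply (C) to the partition into $E$ and singletons in the first case, and into $E$, $A$ and singletons in the second. This is impossible, and the claim follows.

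Now any $a\in A$ satisfies $d_2(a,D\setminus\{a\})>c\ge d_2(z,D\setminus\{a\})$, contradicting Lemma 6. ∎

**Lemma 8 (Mutual pairs suffice).** *If $H(2)$ holds, then $T$ is single linkage up to ties.*

*Proof.* **Step 1. Clusters contain nearest neighbors.** Let $d$ be generic, let $D\in T(d)$ with $|D|\ge2$, and let $y$ be the nearest neighbor of some $x\in D$. Suppose that $y\notin D$. Raise every other pair at $y$ above $d(x,y)$. This preserves $D$ and makes $\{x,y\}$ a mutual pair that crosses $D$, contradicting $H(2)$. Hence $y\in D$.

**Step 2. $H(s)$ holds for every $s$.** The cases $s=1$ and $s=n$ are trivial. Let $3\le s<n$, and assume the statement for smaller sizes. Let $A=\{a_1,\dots,a_s\}$ be isolated for $d$, and let $c$ be the largest value inside $A$. Build a generic $d_0$ in which the following pairs come in increasing order, with values in $(c,d(A,\bar A))$:

1. $\{a_{s-1},a_s\},\{a_{s-2},a_{s-1}\},\dots,\{a_1,a_2\}$, in this order;
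2. the remaining pairs inside $A$;
3. the pairs between $a_1$ and $\bar A$;
4. the remaining pairs between $A$ and $\bar A$.

Give the pairs inside $\bar A$ values below all values of $d$. Then $d$ is an $A$-strengthening of $d_0$. It therefore suffices to show that no $D\in T(d_0)$ crosses $A$.

Suppose that $D$ does. For $i<s$, the nearest neighbor of $a_i$ is $a_{i+1}$. If $a_1\in D$, then Step 1 gives $A\subseteq D$, which is excluded. So $a_1\notin D$. Because $|D\cap A|<s$, Lemma 7 gives
$$d_0(D\cap A,\,D\setminus A)\le d_0(a_1,\,D\setminus A).$$
The left side is a value of group 4, and the right side is a value of group 3. This is a contradiction.

**Step 3. Conclusion.** Let $d$ be generic and $D\in T(d)$ with $D\ne X$. Let $z$ be the outside item nearest to $D$. Given a split of $D$ into two nonempty parts, name them $A$ and $B$ so that $d(z,B)=d(D,\bar D)$. Lemma 7 gives $d(A,B)\le d(D,\bar D)$, and the inequality is strict because $d$ is tie-free. Hence $T(d)\subseteq\mathrm{SL}(d)$. Both hierarchies are binary, so they are equal, and Lemma 2 applies. ∎

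### 3.4 Mutual Pairs Are Clusters

It remains to prove $H(2)$. It is enough to find one kind of output on arbitrarily narrow ranges of values.

**Condition 1 (Splitting off a pair).** For every nonempty open interval $J\subseteq I$, there are an input $d\in\mathcal D_J$ and a pair $P$ such that $P,\bar P\in T(d)$.

**Lemma 9.** *If $T$ satisfies Condition 1, then it is single linkage up to ties.*

*Proof.* Let $P$ be a mutual pair of $d$, and let $J=(d(P),d(P,\bar P))$. By Condition 1 and (P), some $d_0\in\mathcal D_J$ has $P,\bar P\in T(d_0)$. Lower the pairs inside $\bar P$ below all values of $d$. This preserves both clusters, and $d$ is a $P$-strengthening of the resulting input. Thus $H(2)$ holds, and Lemma 8 applies. ∎

The next lemma is where a sixth item is needed.

**Lemma 10.** *If $n\ge6$, then $T_5$ satisfies Condition 1.*

*Proof.* Fix $J$. By restriction, it suffices to find an input on six items, with values in $J$, for which $T_6$ has disjoint clusters of sizes two and three. Suppose that there is none. All values below are taken in $J$.

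Choose a generic $d$ whose three smallest pairs form a perfect matching, and consider the two children of the root in $T_6(d)$.

- They cannot both have size three, because each would contain a cluster of size two.
- They cannot have sizes four and two. Otherwise, lower two intersecting pairs inside the larger child until they are the two smallest pairs. Both children survive, and Corollary 1 produces a cluster of size three inside the larger one.

Hence the children are a singleton $\{z\}$ and a set $D$ of size five. Write the matching as $\{w,z\}$, $\{v,v'\}$, $\{u,u'\}$. Lower $\{v,v'\}$ and $\{v,w\}$ until they are the two smallest pairs, obtaining $d'$. Then $D\in T_6(d')$ by (C), and $C=\{v,v',w\}\in T_6(d')$ by Corollary 1.

No cluster of size two is disjoint from $C$, so the sibling of $C$ is a singleton $\{a\}$. Because $C\subsetneq D$, we have $a\in\{u,u'\}$. The pairs between $a$ and $C$ are unchanged and are not in the matching. Therefore
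$$d'(a,C)>d'(w,z)\ge d'(z,C),$$
which contradicts Lemma 6. ∎

*Proof of Theorem 1 on $\mathcal D_I$.* By Lemmas 9 and 10, $T_5$ is single linkage up to ties. Let $6\le m\le n$, and assume the same for $T_{m-1}$. By Lemma 9, it suffices to verify Condition 1 for $T_m$.

Partition the $m$ items into a pair $P$ and two sets $A_1,A_2$ of size at least two. Given $J$, choose a generic $d\in\mathcal D_J$ with the following increasing order: first $P$, then the pairs inside $A_1$ or $A_2$, then the pairs between $A_1$ and $A_2$, and then all others.

In $\mathrm{SL}(d)$, the children of the root are $P$ and $\bar P$, and its only singleton grandchildren are the two items of $P$. By Corollary 1, $P\in T_m(d)$. The complement of an item of $P$ crosses $P$, so it is not a cluster. Lemma 5 therefore gives $T_m(d)=\mathrm{SL}(d)$, and this hierarchy contains $P$ and $\bar P$. ∎

### 3.5 Consequences of Theorem 1

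**Every alternative must leave part of the tree unresolved.** Let $n\ge6$, and suppose that a method satisfying (P) and (C) differs from single linkage on one tie-free input. Then its output is non-binary throughout a nonempty open set of inputs. The unresolved vertices in the constructions of [KDGT26] are therefore unavoidable.

**Agglomerative, divisive and cost-based methods.** Consider any label-independent procedure that builds a binary tree and meets no tie on a dense set of inputs. When ties occur, let it return the clusters common to all ways of breaking them. The resulting method satisfies (P) and (B). For $n\ge6$, it is thus either inconsistent or single linkage up to ties. This covers arbitrary linkage update rules, recursive splitting rules, and the minimization of costs such as that of [Das16].

**Properties that come for free.** For $n\ge6$, axioms (P), (C) and (B) imply richness. On tie-free inputs, they also imply invariance under every increasing transformation of the values that stays in the domain, including rescaling.

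**Exactness on ultrametrics.** Suppose that a method on $\mathcal D$ returns the canonical hierarchy of every ultrametric, an additional axiom studied in [KDGT26]. Ultrametrics with two values then give Condition 1. Under this axiom, the conclusion of Theorem 1 also holds for $n=4$ and $n=5$.

## 4 Discussion and Related Work

### 4.1 Other Characterizations of Single Linkage

**Methods with heights.** Jardine and Sibson [JS68] and Carlsson and Mémoli [CM10] treat a method as a map to ultrametrics. The axioms of [CM10] fix the merge height on two points, bound all heights from below, and require distance non-increasing maps between inputs to remain so between outputs. Ackerman and Ben-David [AB16] characterize the whole class of linkage-based methods through locality and outer consistency. Our outputs carry no heights, and the amount of locality that we need is derived in Lemma 4.

**A fixed number of clusters.** Zadeh and Ben-David [ZB09] characterize single linkage among functions that receive the number of clusters as an input. Beyond Kleinberg-type axioms, they assume that the output depends only on the order of the values, and that inputs with the same minimum spanning tree have the same output. In our setting, the analogous properties on tie-free inputs are conclusions.

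### 4.2 Ways Around Kleinberg's Theorem

**Changing the framework.** One can avoid Kleinberg's impossibility by axiomatizing quality measures [BA08], by weakening consistency [CKM18], or by returning a hierarchy [KDGT26]. The last work is the closest to ours. Lemma 3 extends its symmetry argument against everywhere-binary methods. Lemma 9 is in the spirit of its backbone property, by which admissible methods contain all sufficiently separated clusters. With binary output, we show that the axioms determine every cluster on tie-free inputs.

**Valid clusters.** A set is *valid* if each of its members is closer to all other members than to any outside item. Single linkage contains all valid sets [BB01, BBV08], and so do complete and average linkage [DGKT25]. Valid sets of size two are exactly the mutual pairs. By Lemma 8, under (P), (C) and (B), containing these smallest valid sets already forces single linkage, for any number of items.

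**Social choice and future directions.** Theorem 1 resembles the Muller–Satterthwaite theorem [MS77], in which a monotone and surjective rule that must select one of at least three alternatives is dictatorial. Here, the smallest dissimilarity between two groups plays the role of the dictator. We do not classify the methods obtained without (P), nor those defined only on point sets in a Euclidean space of fixed dimension.

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 2

For $C\subseteq X$, let $U_C=\{d:C\in T(d)\}$. Let $\sigma_C$ equal $-1$ on the pairs inside $C$ and $+1$ on the others.

Suppose that $d$ is in the closure of $U_C$, and that $d+t\sigma_C$ is in the domain for some $t>0$. Choose $d_1\in U_C$ with $\|d_1-d\|_\infty<t/2$. Every input within distance $t/2$ of $d+t\sigma_C$ is a $C$-strengthening of $d_1$. Hence $d+t\sigma_C$ is interior to $U_C$.

It follows that, within the domain, each line parallel to $\sigma_C$ meets the boundary of $U_C$ at most once. By Fubini's theorem, the union $Z$ of these finitely many boundaries has measure zero in the domain. Outside $Z$, the map $T$ is locally constant, and so it is binary by (B).

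Let $G$ be the set of terms of an i.i.d. sequence with a positive density on $(0,\infty)$. Almost surely, $G$ is dense, and none of the countably many inputs filled with distinct terms of the sequence lies in $Z$. This proves the first claim.

For the second, let $C\in\mathrm{SL}(d)$. This is an open condition on $d$. For small $t>0$, choose a generic $d'$ within distance $t/2$ of $d-t\sigma_C$. Then $C\in\mathrm{SL}(d')=T(d')$, and $d$ is a $C$-strengthening of $d'$. ∎

### A.2 Proof of Lemma 4

It suffices to treat $N=X\setminus\{f\}$ and iterate. Every input on $N$ can be extended within the domain by giving all pairs at $f$ a common value above all other values. Property (P) is immediate.

**$T_N(d)$ is a hierarchy.** Increasing the pairs at $f$ preserves every cluster contained in $N$. Take one witnessing extension for each proper subset of $N$ in $T_N(d)$, and let $\tilde d$ be their pointwise maximum. Then $T(\tilde d)$ contains all these sets, so no two of them cross.

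**Consistency.** Let $\mathcal P\subseteq T_N(d)$ be a partition other than $\{N\}$, and let $d'$ be a $\mathcal P$-strengthening of $d$. Extend $d'$ by a common value above all values of $d'$ and $\tilde d$. The result is a $(\mathcal P\cup\{\{f\}\})$-strengthening of $\tilde d$. Hence $\mathcal P\subseteq T_N(d')$.

**Binary output.** Every nonempty open set of inputs on $N$ contains some $d$ with a generic extension $\hat d$ in which the pairs at $f$ are the largest. By Lemma 3, the only non-singleton cluster of $T(\hat d)$ containing $f$ is $X$. Thus $N\in T(\hat d)$, and $T_N(d)$ contains a binary hierarchy on $N$. By Lemma 1, it equals that hierarchy. ∎

## Appendix B. Proof of Theorem 1 for Metrics

Let $T$ satisfy (P), (C) and (B) on $\mathcal M$, with $n\ge6$.

**Step 1. Narrow inputs.** Call $d$ *narrow* if its largest value is less than twice its smallest. Such an input lies in some $\mathcal D_{(t,2t)}\subseteq\mathcal M$. By the case already proved, $\mathrm{SL}(d)\subseteq T(d)$. A narrow input on $m$ items has a narrow extension whose new pairs are the largest. Hence $\mathrm{SL}(d)\subseteq T_m(d)$ for every narrow $d$ and every $m$.

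**Step 2. Mutual pairs.** Let $P$ be a mutual pair of an input $d$ on $m\ge3$ items. Choose $d(P)<c<h<d(P,\bar P)$ with $h<2c$. The input equal to $c$ inside $P$ and $\bar P$, and to $h$ between them, is narrow. So both sets are clusters for it. Replace the value inside $\bar P$ by a constant below $c$ and below all values of $d$. The result is in $\mathcal M$ and keeps both clusters, and $d$ is a $P$-strengthening of it. Thus $P\in T_m(d)$.

**Step 3. Setting up the induction.** The method $T_2$ is trivially single linkage. Assume that $T_{m-1}$ is single linkage up to ties, and let $d$ be generic on $m$ items. Let $A$ and $C$ be the children of the root in $\mathrm{SL}(d)$. By Lemma 2 and point 1 of Lemma 5, it suffices to show that $A,C\in T_m(d)$.

Write $h=d(A,C)=d(p,q)$ with $p\in A$ and $q\in C$. Call a pair *short* if its value under $d$ is below $h$. The short pairs form connected graphs on $A$ and on $C$.

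The input $\max(d,h)$ belongs to the open set $\mathcal M$. We can therefore fix $\varepsilon\in(0,h/2)$ with two properties:

- every short pair has value below $h-\varepsilon$;
- resetting the short pairs and $\{p,q\}$ to arbitrary values in $(h-\varepsilon,h]$ gives an element of $\mathcal M$.

Call $A$ or $C$ *splittable* if it has a partition into two parts of size at least two, each connected by short pairs. If it is not splittable, then each of its spanning trees of short pairs is a star. Its diameter is then below $2(h-\varepsilon)$.

**Step 4. Neither set is splittable.** Choose $L<2(h-\varepsilon)$ that is at least $h$ and at least both diameters. The input $d'=\min(\max(d,h-\varepsilon),L)$ is narrow, and $A,C\in\mathrm{SL}(d')$. Moreover, $d$ is an $\{A,C\}$-strengthening of $d'$. Step 1 and (C) give $A,C\in T_m(d)$.

**Step 5. At least one set is splittable.** Say that $A$ splits into $A_1$ and $A_2$, with $p\in A_1$. Obtain a generic $d'$ by resetting the short pairs to values in $(h-\varepsilon,h)$, ordered as follows.

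- Those between $A_1$ and $A_2$ are the largest.
- If $C$ is splittable, those between its two parts come next.
- If $C$ is not splittable and $|C|\ge3$, choose a leaf $z_0\ne q$ of a spanning star of $C$. The short pairs at $z_0$ come next.

As $d$ is an $\{A,C\}$-strengthening of $d'$, it suffices to prove that $T_m(d')=\mathrm{SL}(d')$.

Suppose not. By Lemma 5, $T_m(d')$ contains the complement $D$ of an item $z$, where $\{z\}$ is a child of $A$ or $C$ in $\mathrm{SL}(d')$. The children of $A$ are $A_1$ and $A_2$. So $z\in C$, and $C$ is not splittable. If $|C|=2$, then $C$ is a mutual pair crossing $D$, contrary to Step 2. Hence $|C|\ge3$ and $z=z_0$.

Both $p$ and $q$ lie in $D$. Lower $\{p,q\}$ to a value below the short pairs between $A_1$ and $A_2$, and above all other short pairs. The resulting $d''$ is in $\mathcal M$, and $D\in T_m(d'')$.

In $\mathrm{SL}(d'')$, the children of the root are $A_1\cup C$ and $A_2$, and the children of $A_1\cup C$ are $A_1$ and $C$. Thus $D\notin\mathrm{SL}(d'')$, and $\{z_0\}$ is not a grandchild of the root. As $D$ is the only cluster of size $m-1$ in $T_m(d'')$, this contradicts Lemma 5. ∎

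## Appendix C. Proof of Theorem 2

### C.1 Admissible Methods on Five Items

**Step 1. $T_4$ is single linkage up to ties.** By Lemma 9 and restriction, it suffices to find, in each $\mathcal D_J$, an input of $T$ with two disjoint clusters of size two. Suppose that there is none. Then for generic $d\in\mathcal D_J$, the non-singleton clusters form a chain that grows by one item at a time. By Corollary 1 and Lemma 6, the chain starts with the smallest pair and always adds the nearest item.

Take $d_{12}<d_{34}<d_{45}<d_{23}$, with all other pairs larger. Then $\{1,2,3,4\}$ is a cluster. Lowering $d_{34}$ below $d_{12}$ preserves it, but also produces the crossing cluster $\{3,4,5\}$. This is a contradiction.

**Step 2. $T$ satisfies Condition 1.** We may take $J$ bounded. Let $J^-$ and $J^+$ be its lower and upper open halves. By richness, some input has a pair $P$ and the triple $C=\bar P$ as clusters. By scale invariance, we may assume that all its values lie above $J$. Strengthen it to a generic input in which the pairs inside $P$ and $C$ lie in $J^-$, with $P$ the smallest.

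For each $z\in C$ in turn, perform two operations. First, lower the pair $B=C\setminus\{z\}$, if necessary, so that it is the second smallest. The resulting input $d$ still has $P,C\in T(d)$. Second, lower the two pairs between $z$ and $P$ into $J^+$, obtaining $d'$.

By Corollary 1, $P\in T(d')$. Consider its sibling.

- It is not a singleton. By Step 1 and Lemma 5, every cluster of size three belongs to $\mathrm{SL}(d')$, whose only triple is $C$.
- It is not a pair. Such a pair would be mutual, hence equal to $B$. Then $P\cup B\in T(d')$, and (C) would give $P\cup B\in T(d)$. But this set crosses $C$.

So the sibling is $C$, and both clusters survive. After the three rounds, all values lie in $J$. Lemma 9 completes the proof. ∎

### C.2 A Continuum of Methods on Four Items

In this construction and the next, each cluster is defined by an open condition on $d$. If two clusters crossed for some input, they would cross on an open set. It therefore suffices to check that the output is a binary hierarchy on a dense set. Singletons and $X$ are always included. Both constructions are visibly permutation invariant and scale invariant.

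Fix $\eta\in(0,1)$, and define $T^\eta(d)$ as follows.

- A pair $P$ is a cluster if it is mutual, and either $d(P)<d(\bar P)$ or $d(P)<\eta\,d(P,\bar P)$.
- A triple $X\setminus\{z\}$ is a cluster if it can be written as $P\cup\{a\}$, where the pair $P$ is smaller than every pair at $z$, and
$$d(a,P)<d(z,P),\qquad \eta\,d(a,P)<d(a,z).$$

**Binary output.** Let $d$ be tie-free. Let $P_0$ be its smallest pair, $a$ the item nearest to $P_0$, and $z$ the remaining item. Put $h=d(a,P_0)$. The pair $P_0$ is a cluster. The only other pair that can be one is $\{a,z\}$, and it is one exactly when $d(a,z)<\eta h$.

A triple that is a cluster must contain $P_0$, so it has the form $P_0\cup\{b\}$. If its witness $P$ equals $P_0$, the conditions say that $b=a$ and $d(a,z)>\eta h$. If $P\ne P_0$, then $b\in P$, so $d(b,P_0)\le d(P)$ is smaller than every pair at the omitted item. This again gives $b=a$ and $d(a,z)>\eta h$. The nontrivial clusters are thus
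$$P_0\text{ and }\{a,z\}\quad\text{if }d(a,z)<\eta h,\qquad\qquad P_0\text{ and }P_0\cup\{a\}\quad\text{if }d(a,z)>\eta h.$$
This proves (B) and richness. Single linkage follows the same rule with $\eta=1$, and different thresholds give different outputs on open sets.

**Consistency.** The condition defining a cluster $C$ is preserved by $C$-strengthenings. The only partitions with two non-singleton blocks have the form $\{P,\bar P\}$. Both blocks are clusters exactly when
$$\max(d(P),d(\bar P))<\eta\,d(P,\bar P),$$
and this is preserved by $\{P,\bar P\}$-strengthenings. ∎

### C.3 A Method on Five Items That Is Not Rich

Define the clusters as follows.

- A pair $P$ is a cluster if all other pairs are strictly larger, with the possible exception of one pair disjoint from $P$.
- A triple is a cluster if two of its pairs are smaller than every pair not inside it.
- For a set $X\setminus\{z\}$, call a pair *light* if it is smaller than every pair at $z$. The set is a cluster if there are two disjoint light pairs. It is also a cluster if it equals $C\cup\{a\}$, where the triple $C$ is the union of two light pairs and $d(a,C)<d(z,C)$.

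**Binary output.** Let $d$ be tie-free, with smallest pair $P_1$ and second smallest pair $P_2$. If $X\setminus\{z\}$ is a cluster, then both are light, so neither contains $z$.

If $P_1$ and $P_2$ are disjoint, the nontrivial clusters are therefore $P_1$, $P_2$ and $P_1\cup P_2$.

Otherwise, the clusters of sizes two and three are $P_1$ and $C_0=P_1\cup P_2$. Write $\bar C_0=\{a,z\}$. If $d(a,C_0)<d(z,C_0)$, then $C_0\cup\{a\}$ is a cluster. Conversely, suppose that $C_0\cup\{a\}$ is a cluster. Either its witness is the triple $C_0$, or some light pair contains $a$. In both cases, $d(a,C_0)<d(z,C_0)$. So the output is again a binary hierarchy.

**Consistency.** The condition defining a cluster $C$ is preserved by $C$-strengthenings. Two disjoint pairs are both clusters exactly when both are smaller than the other eight pairs, and strengthening their partition preserves this. Finally, a pair and a disjoint triple are never both clusters, because the triple would contain two smaller pairs. This proves (C). It also shows that the method is not rich, so it is not single linkage up to ties. ∎

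## References

- [AB16] M. Ackerman and S. Ben-David. A characterization of linkage-based hierarchical clustering. *JMLR*, 17, 2016.
- [BA08] S. Ben-David and M. Ackerman. Measures of clustering quality: A working set of axioms for clustering. *NIPS*, 2008.
- [BB01] D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27, 2001.
- [BBV08] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.
- [CKM18] V. Cohen-Addad, V. Kanade, and F. Mallmann-Trenn. Clustering redemption: Beyond the impossibility of Kleinberg's axioms. *NeurIPS*, 2018.
- [CM10] G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 11, 2010.
- [Das16] S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
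- [DGKT25] M. Dreveton, M. Grossglauser, D. Kuroda, and P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.
- [JS68] N. Jardine and R. Sibson. The construction of hierarchic and non-hierarchic classifications. *The Computer Journal*, 11, 1968.
- [KDGT26] D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.
- [Kle02] J. Kleinberg. An impossibility theorem for clustering. *NIPS*, 2002.
- [MS77] E. Muller and M. A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 14, 1977.
- [ZB09] R. Bosagh Zadeh and S. Ben-David. A uniqueness theorem for clustering. *UAI*, 2009.
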